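# Conic Multi-Task Classification with Weights That Are Optimal for Every Task

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-task Learning, Task Weighting, Generalization Bound, Lewis Weights, Local Minimax Risk

**Abstract.** Conic Multi-task Learning (MTL) minimizes a weighted sum of task objectives, in the hope that well-chosen weights will help every task. We determine optimal weights, and the resulting risk of each task, for linear classifiers that share a $k$-dimensional subspace of $\mathbb R^d$. Inputs are Gaussian, and labels carry probit noise of unknown, task-specific and possibly zero level. The weights solve a regularized $\ell_1$ Lewis weight equation. When $k$ is at least logarithmic in the number of tasks, the optimal excess risk of a task with $N_t$ examples and weighted leverage score $\tau_t$ is $(k+d\tau_t)/N_t$, up to absolute constants. A polynomial-time algorithm attains this risk for all tasks at once. A local lower bound shows that no learner can improve it on any one task, even by sacrificing the others. Task diversity is not needed for up to $d$ tasks, and a weak eigenvalue condition suffices for more. Finally, we exhibit $T$ noiseless tasks of equal size on which giving the algorithm equal weights makes every task worse by a factor of order at least $\sqrt T$.

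## 1 Introduction

Multi-task Learning (MTL) trains related predictors together, so that each can profit from the data of the others [1, 2]. Many of its models can be written as

$$\min_{(w_1,\dots,w_T)\in\Omega}\ \sum_{t=1}^T\lambda_t f_t(w_t), \tag{1}$$

where $f_t$ is the objective of task $t$ and $\Omega$ expresses what the tasks share. Li, Georgiopoulos and Anagnostopoulos [3] call Problem (1) *Conic MTL*, and its special case $\lambda=\mathbf 1$ *Average MTL*. Building on [4], they suggested that another point of the Pareto front might generalize better on *each* task, and they proposed to learn $\lambda$ by minimizing a generalization bound. Other weighting rules have followed [5, 6], as have experiments that question their value [7].

The bound of [3] does not settle the matter. For $1<\lambda_t<r$, their weighted hypothesis space is contained in the unweighted one, and the weighted empirical loss is at least as large. The Rademacher complexity falls by at most a factor $\sqrt r$, while its coefficient grows by at least a factor $r$. For any given predictor, the conic bound is therefore no smaller than the bound for $\lambda=\mathbf 1$.

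Later theory has concentrated on shared representations. Average classification risk is studied in [8, 9], and efficient regression algorithms in [10, 11]. Per-task upper bounds under task diversity appear in [12, 13]. Task weights are analyzed for linear regression in [14, 15], and optimal weights for subspace recovery from heterogeneous sources are derived in [16]. Closest to our setting, Cai, Chakraborty and Kpotufe [17] find the minimax rate for estimating the shared subspace from binary labels, with Gaussian inputs, a fixed link and equal sample sizes. They mention optimal weighting for unequal sample sizes as a further question. Their loss measures the worst direction of the subspace, which may matter little to a given task.

In this paper we determine, within the shared-subspace model, how well each individual task can be learned. One weighting turns out to be optimal for all tasks simultaneously, up to absolute constants. It gives each task its sample size divided by its attainable error rate. Since these error rates depend on the weights, the rule is a fixed-point equation. To our knowledge, neither this characterization nor matching per-task bounds for multi-task classification were previously known.

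Several ingredients are borrowed. Lewis weights and the contraction that computes them come from [18, 19], and a regularized version appears in [20]. Leverage scores are known to govern row-wise errors in smooth low-rank models [21]. Localization near the decision boundary comes from [22], and we use the Gaussian rejection sampling of [23]. The single-task transition between noisy and noiseless rates is studied in [24, 25]. Our lower bound adapts the van Trees argument [26] to labels that may be noiseless.

Section 2 states the bounds, Section 3 describes the algorithm, and Section 4 compares it with Average MTL. All proofs are in the Supplementary Material.

Throughout, $v'$ is the transpose of $v$, and $[v_t]$ is the matrix with columns $v_1,\dots,v_T$. The norm $\|\cdot\|$ is Euclidean or spectral, and $P_V$ is the orthogonal projector onto $V$. Inequalities between vectors are component-wise, and $\preceq$ is the semidefinite order. The letters $c,C$ denote positive absolute constants that may change between occurrences, while numbered constants are fixed. We write $a\asymp b$ for $cb\le a\le Cb$.

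## 2 Generalization Bound

Task $t$ provides $N_t$ independent examples distributed as

$$x\sim\mathcal N(0,I_d),\qquad y=\operatorname{sign}(w_t'x+\sigma_t\nu),\qquad \nu\sim\mathcal N(0,1), \tag{2}$$

with $\nu$ independent of $x$. The samples of different tasks are independent. The unit vectors $w_t$ and the noise levels $\sigma_t\in[0,1]$ are unknown. All $w_t$ lie in an unknown subspace $U$ of known dimension $k\le\min\{d,T\}$, which they need not span.

Let $er_t(f)$ be the misclassification probability of a classifier $f$, and identify a vector with its halfspace. The Bayes error is $\beta_t=\arctan(\sigma_t)/\pi$, and the excess risk is $\mathcal E_t(f)=er_t(f)-\beta_t$.

Fix $\delta\in(0,1)$ and put

$$N=\max_tN_t,\qquad J=\lceil\log_2\log_2(4N)\rceil,\qquad \kappa=\max\{k,\ln(T/\delta)\}.$$

We assume that $\kappa\le d$ and that every $N_t\ge8J^2$. For equal sample sizes, the latter holds once $N\ge128$. A problem is *regular* if

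$$T\le d\qquad\text{or}\qquad \sum_tN_tw_tw_t'\succeq C_1T\ln N\cdot P_U, \tag{3}$$

where $C_1$ is a large absolute constant. For equal sample sizes, the second alternative asks that the $k$-th eigenvalue of $T^{-1}\sum_tw_tw_t'$ be at least $C_1\ln N/N$. The usual diversity assumption asks for order $1/k$. Set $D=d$ for regular problems and $D=d+T$ otherwise.

For weights $\lambda>0$, define the ridge leverage scores

$$\tau_t(\lambda)=\lambda_tw_t'\Big(DI+\sum_s\lambda_sw_sw_s'\Big)^{-1}w_t .$$

Let $\lambda^*$ be the solution, unique by Proposition 1 below, of

$$\frac{N_t}{\lambda_t}=\beta_t+\frac{\kappa+D\tau_t(\lambda)}{N_t},\qquad t=1,\dots,T. \tag{4}$$

The *risk profile* of the problem is the vector with entries

$$\rho_t=\frac{\kappa+D\tau_t(\lambda^*)}{N_t}. \tag{5}$$

Our two main results say that this profile can be attained and cannot be improved.

**Theorem 1.** *The algorithm of Section 3 runs in polynomial time and uses only the data, $k$ and $\delta$. With probability at least $1-\delta$, its output satisfies, for all $t$,*

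$$\mathcal E_t(\hat w_t)\le C\rho_t,\qquad \|\hat w_t-w_t\|^2\le C(\beta_t+\rho_t)\rho_t .$$

**Theorem 2.** *There is an absolute constant $C_2$ for which the following holds. Suppose that $C_2\ln(2T)\le k\le\min\{d/2,N_1,\dots,N_T\}$, and take $\delta=Te^{-k}$, so that $\kappa=k$. Fix any problem that satisfies (3) with $4C_1$ in place of $C_1$. Then there is a prior over problems $(\tilde w,\tilde\sigma)$, with the same $k$ and the same sample sizes, such that:*

*(a) Every problem in its support is regular and satisfies, for all $t$,*

$$\|\tilde w_t-w_t\|^2\le(\beta_t+\rho_t)\rho_t,\qquad \sigma_t/2\le\tilde\sigma_t\le\sigma_t,\qquad \tilde\rho_t\asymp\rho_t .$$

*(b) For every task $t$ and every learner, the excess risk on task $t$ is at least $c\rho_t$ with probability at least $c$ over the prior and the data.*

The learner in (b) sees the data of all tasks. It may know the prior, output any classifier and use unlimited time. The same prior serves for every $t$, and on its whole support our algorithm attains $C\rho_t$ for every $t$. Thus, locally and up to constants, the Pareto front of attainable excess risks is the single point $\rho$. In particular, optimal training weights need not depend on which tasks the user cares about.

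Equation (4) joins two regimes. If $\beta_t\ge\rho_t$, then $\lambda_t^*\asymp N_t/\sigma_t$, which is classical weighting by Fisher information. If the labels are noiseless, and we omit $\kappa$ and the ridge, it becomes

$$\tau_t^2=a_t'\Big(\sum_s\frac{a_sa_s'}{\tau_s}\Big)^{\dagger}a_t,\qquad a_t=N_tw_t .$$

This is the definition of the $\ell_1$ Lewis weights of the vectors $a_t$. Intuitively, once a boundary is known accurately, the examples near it measure its position very precisely. A task that has been helped by the others therefore becomes more informative for them.

**Proposition 1.** *Equation (4) has a unique positive solution. Moreover:*

*(a) For every set $S$ of tasks, $\sum_{t\in S}N_t\rho_t\le\kappa|S|+D\dim\operatorname{span}\{w_t:t\in S\}$.*

*(b) With $\kappa$ and $D$ fixed, adding a task increases no $\rho_t$.*

For equal sample sizes, (a) bounds the average of the $\rho_t$ by $2\kappa/N+dk/(NT)$, whether or not the problem is regular. It also shows that each of $m$ identical tasks has $\rho_t\le(\kappa+D/m)/N$, however the others are placed in $U$.

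The main tool for Theorem 2 is the following inequality. It needs no lower bound on the noise.

**Theorem 3.** *There is an absolute constant $c_3>0$ for which the following holds. Let $z$ be a standard Gaussian vector. Let $B_t$ be matrices with $B_t'w_t=0$ and $0<b_t:=\|B_t\|_F\le1/2$. Given $z$, generate the data by (2) with $w_t+B_tz$ in place of $w_t$. Suppose that*

$$\frac{b_t^2}{\|B_t\|^2}\ge12\ln(2T)\ \text{ for all }t,\qquad \sum_t\frac{N_t}{\max\{\sigma_t,b_t\}}B_t'B_t\preceq c_3I. \tag{6}$$

*Then $\mathbb E\|\hat v-B_tz\|^2\ge b_t^2/8$ for every $t$ and every estimator $\hat v$.*

## 3 A New MTL Model

The algorithm starts from arbitrary unit vectors $u_t$ and performs rounds $j=J,J-1,\dots,1$. In round $j$, task $t$ uses four fresh batches of size $n_t=\lfloor N_t/(8j^2)\rfloor$. Since $\sum_jj^{-2}<2$, its sample suffices. Let $C_0$ be a large absolute constant.

**Step 1: weights.** Measure the error rate $\widehat{er}_t$ of $u_t$ on the first batch, and set

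$$h_t=\min\Big\{1,\ \widehat{er}_t+\frac{C_0j\kappa}{n_t}\Big\},\qquad \hat\lambda_t=\frac{N_t}{h_t}.$$

**Step 2: localization.** In each remaining batch, keep each example independently with probability $\exp\{-(h_t^{-2}-1)(u_t'x)^2/2\}$. If $m$ examples are kept, form

$$g_t=\frac{h_t}{m}\sum_{\text{kept}}y\,\Sigma_t^{-1}x,\qquad \Sigma_t=I-(1-h_t^2)u_tu_t',$$

with $g_t=0$ if $m=0$. This yields $g_t^{(1)},g_t^{(2)},g_t^{(3)}$.

**Step 3: the conic problem.** Solve

$$\min_{\operatorname{rank}[v_t]\le k}\ \sum_t\hat\lambda_t\|v_t-g_t^{(1)}\|^2. \tag{7}$$

Explicitly, let $G_i=[\hat\lambda_t^{1/2}g_t^{(i)}]$, and let $Q$ project onto the top $k$ right singular vectors of $G_1$. A solution is given by $[\hat\lambda_t^{1/2}v_t]=G_1Q$. Refit on the second copy with $Q$ held fixed, and let $V$ be the column space of $G_2Q$.

**Step 4: update.** Replace $u_t$ by $u_t^+=P_Vg_t^{(3)}/\|P_Vg_t^{(3)}\|$. If the projection vanishes, use any unit vector, taken from $V$ when $V\ne\{0\}$.

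The output $\hat w_t$ is the last $u_t^+$. The main cost is $J=O(\log\log N)$ singular value decompositions.

**Theorem 4.** *For any unit vectors entering round $j$, with probability at least $1-\frac12Te^{-j\kappa}$, all tasks satisfy*

$$c(\sigma_t+\|u_t-w_t\|)\le h_t\le C\Big(\beta_t+\|u_t-w_t\|+\frac{j^3\kappa}{N_t}\Big), \tag{8}$$

$$\|u_t^+-w_t\|^2\le Cj^3\,\frac{\kappa+D\tau_t(\hat\lambda)}{\hat\lambda_t}. \tag{9}$$

The algorithm never solves (4), which involves unknown quantities. Instead, (8) and (9) show that its measured errors are dominated by a contracting iteration for (4). The contraction also damps the effect of the small early batches, so sample splitting costs only a constant.

### 3.1 Relation to Earlier Weighting Rules

For equal sample sizes, Step 1 weights each task by the reciprocal of its error rate. This resembles uncertainty weighting [5] and the $p\to0$ end of the Pareto path [4].

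The model of [3] constrains $\sum_t1/\lambda_t$. Apart from its box constraints, this gives $\lambda_t\propto f_t^{-1/2}$. For noiseless labels, the error rate is of the order of the square root of the squared estimation error. In this sense our rule has the exponent chosen in [3].

## 4 Comparison with Average MTL

Call *Average* the version of our algorithm that uses $\hat\lambda_t=1$ in Step 3 and is otherwise unchanged. It is not surprising that unequal noise can favor unequal weights. The following example shows that the geometry of the tasks alone can do so.

Let $T\ge3$ be odd, $k=2$, $\sigma_t=0$ and $N_t=N$. For orthonormal $v_1,v_2$, take $w_1=v_2$, and divide the other tasks equally between

$$w^\pm=\sqrt{1-1/T}\;v_1\pm v_2/\sqrt T .$$

**Theorem 5.** *Suppose that $d\ge2\kappa T$ and $N\ge C_4d\ln N$, where $C_4$ is a large absolute constant. For each of the two algorithms, the following error bounds hold simultaneously for all tasks with probability at least $1-2\delta$.*

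| | Task 1 | Every other task |
|---|---|---|
| Conic | at most $Cd/(N\sqrt T)$ | at most $Cd/(NT)$ |
| Average | at least $cd/N$ | at least $cd/(N\sqrt T)$ |

This is the effect anticipated in [3]: changing the weights improves every task, here by an unbounded factor.

## 5 Conclusions

We characterized the optimal risk of each task in multi-task classification with a shared subspace. A single conic weighting attains all these risks together, and it can be learned from validation errors in $O(\log\log N)$ rounds.

The results assume Gaussian inputs, probit noise and an exactly shared subspace. The lower bound requires $k\ge C_2\ln(2T)$, and we do not claim per-task optimality for irregular problems. Theorem 5 concerns the weights in (7). It does not exclude that an unweighted loss with adaptive curvature applies the right weights implicitly.

## Supplementary Material

After some preliminaries we prove Proposition 1. Theorems 4 and 3 are proved before Theorems 1 and 2, which depend on them.

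### A. Preliminaries

**Risk and distance.** Consider one task $(w,\sigma)$, and note that $\sigma/4\le\beta\le\sigma/\pi$. Let $u$ be a unit vector at angle $\theta$ and distance $\Delta$ from $w$, so that $\Delta\le\theta\le\pi\Delta/2$. The two halfspaces disagree on a double wedge of mass $\theta/\pi$. Hence $\max\{\beta,\theta/\pi-\beta\}\le er(u)\le\beta+\theta/\pi$.

For any classifier $f$, with $\Phi$ the normal distribution function,

$$\mathcal E(f)=\mathbb E\big[\,|2\Phi(w'x/\sigma)-1|\;\mathbf 1\{f(x)\ne\operatorname{sign}(w'x)\}\big].$$

The first factor is $\asymp\min\{1,|w'x|/\sigma\}$, and equals $1$ if $\sigma=0$. On the wedge, $|w'x|$ is at most $\theta$ times the norm of the projection of $x$ onto the plane of $u$ and $w$. Therefore

$$c(\sigma+\Delta)\le er(u)\le\beta+\Delta,\qquad \mathcal E(u)\le C\min\{\Delta,\Delta^2/\beta\}. \tag{10}$$

Now take two tasks at angle $\theta\le\pi/2$, with noise levels at most $\sigma$. Consider the middle half of their wedge, at planar radius at least $1$. It has mass at least $c\theta$, and both margins there are at least $\sin(\theta/4)$. At each of its points, $f$ disagrees with one of the two Bayes classifiers. So their excess risks satisfy

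$$\mathcal E(f)+\bar{\mathcal E}(f)\ge c\,\theta\min\{1,\theta/\sigma\}. \tag{11}$$

**Random matrices.** Say that $\xi$ has *variance proxy* $v$ if $\mathbb Ee^{a'\xi}\le e^{v\|a\|^2/2}$ for all $a$. Let $\Xi$ have independent columns with proxy $v$, let $P,Q$ be fixed orthogonal projectors, and let $\ell\ge1$. With probability at least $1-e^{-\ell}/20$,

$$\|P\Xi Q\|^2\le Cv(\operatorname{rank}P+\operatorname{rank}Q+\ell). \tag{12}$$

Indeed, $a'\Xi b$ has proxy $v$ for unit $a,b$, and a union bound over $1/4$-nets of the two unit spheres gives (12), as in [27, Section 4.4].

### B. Proof of Proposition 1

For $h\in(0,\infty)^T$, define

$$M(h)=I+\frac1D\sum_s\frac{N_s}{h_s}w_sw_s',\qquad q_t(h)=w_t'M(h)^{-1}w_t,$$

$$F_t(h)=\sqrt{(\beta_t+\kappa/N_t)h_t+q_t(h)} .$$

If $\lambda_t=N_t/h_t$, then $q_t(h)=D\tau_t(\lambda)/\lambda_t$. Thus (4) is equivalent to $F(h)=h$.

The map $q$ is nondecreasing. For $a\ge1$ we have $M(ah)\succeq M(h)/a$, so

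$$q(ah)\le a\,q(h),\qquad F(ah)\le\sqrt a\,F(h). \tag{13}$$

Hence $F$ is monotone and contracts the complete metric $\|\ln h-\ln\bar h\|_\infty$ by a factor $1/2$. It has a unique fixed point $r$, to which all iterates converge. We record that

$$r_t=N_t/\lambda_t^*=\beta_t+\rho_t,\qquad r_t\rho_t=\kappa r_t/N_t+q_t(r). \tag{14}$$

If $F(h)\le ah$ with $a\ge1$, then $F(a^2h)\le a^2h$. Iterating gives

$$r\le a^2h. \tag{15}$$

For (a), let $A=\sum_{t\in S}\lambda_t^*w_tw_t'$. Then $\sum_{t\in S}\tau_t(\lambda^*)\le\operatorname{tr}(A(DI+A)^{-1})\le\operatorname{rank}A$.

For (b), an added task only increases $M$. The new fixed point, restricted to the old tasks, therefore satisfies $h\le F(h)$ for the old map $F$. Iterating gives $h\le r$. ∎

### C. Proof of Theorem 4

Put $\ell=j\kappa$, and note that $n_t\ge N_t/(16j^2)$. We use at most $10T$ concentration events, each with failure probability at most $e^{-\ell}/20$.

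**The weights.** Bernstein's inequality gives $|\widehat{er}_t-er_t(u_t)|\le er_t(u_t)/2+C\ell/n_t$. For large $C_0$, this implies

$$er_t(u_t)/2\le h_t\le\tfrac32er_t(u_t)+2C_0\ell/n_t .$$

Now (8) follows from (10). The constant in its lower bound does not depend on $C_0$.

**The local statistics.** Fix a task and a batch, and drop their indices. An example is kept with probability $h$. Given their number $m$, the kept examples are independent, with $x\sim\mathcal N(0,\Sigma)$. If $h=1$, then $m=n$. Otherwise $nh\ge C_0\ell$, and Chernoff's bound gives $nh/2\le m\le2nh$. From now on we condition on all the $h_t$ and all the counts.

Write $x=\Sigma^{1/2}z$ with $z$ standard Gaussian. Gaussian regression gives

$$\mathbb E[yz]=\sqrt{2/\pi}\;\frac{\Sigma^{1/2}w}{\sqrt{w'\Sigma w+\sigma^2}} .$$

Let $\zeta$ be the average of $yz-\mathbb E[yz]$ over the kept examples. Since $|y\,a'z|=|a'z|$, it has variance proxy $C/m$. Using $h\Sigma^{-1/2}=h(I-uu')+uu'$, we obtain

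$$g=\alpha w+[h(I-uu')+uu']\zeta,\qquad \alpha=\frac{\sqrt{2/\pi}\;h}{\sqrt{w'\Sigma w+\sigma^2}} .$$

Because $h^2\le w'\Sigma w\le h^2+\|u-w\|^2$, (8) gives $c\le\alpha\le1$.

The noise along $u$ is large, but it mostly rescales $w$. We write $g=\gamma\alpha w+\xi$. If $h=1$, take $\gamma=1$ and $\xi=\zeta$. Otherwise take

$$\gamma=1+u'\zeta/\alpha,\qquad \xi=[h(I-uu')+(u-w)u']\zeta .$$

In the second case $|u'\zeta|\le C\sqrt{\ell/m}\le C/\sqrt{C_0}$ on a concentration event. So in both cases, for large $C_0$,

$$|\gamma-1|\le0.01,\qquad \xi\text{ has variance proxy }Ch^2/m\le Cj^2h_t/N_t. \tag{16}$$

The proxy refers to the law of $\xi$ given the $h_t$ and the counts. We do not condition on the event for $\gamma$.

**The subspace.** Let $A=[\alpha_t\hat\lambda_t^{1/2}w_t]$. Then $G_i=A\Gamma_i+\Xi_i$, where $\Gamma_i$ is diagonal with $\|\Gamma_i-I\|\le0.01$, and $\Xi_i$ has independent columns with proxy $Cj^2$. The projector $Q$ is independent of $\Xi_2$, and $\ell\le jd$. By (12),

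$$\|\Xi_1\|^2\le Cj^3(d+T),\qquad \|\Xi_2Q\|^2\le Cj^3d .$$

Since $A\Gamma_1$ has rank at most $k$, we have $\|G_1(I-Q)\|\le\|\Xi_1\|$. Hence

$$\|A\Gamma_1(I-Q)\|\le2\|\Xi_1\|. \tag{17}$$

Let $a\perp V$, so that $a'A\Gamma_2Q=-a'\Xi_2Q$. The matrix $\Gamma_2Q+\Gamma_1(I-Q)$ is within $0.02$ of $I$, and the columns of $A$ lie in $U$. Therefore

$$0.98\,\|a'A\|\le\|\Xi_2Q\|\,\|a\|+2\|\Xi_1\|\,\|P_Ua\|. \tag{18}$$

This always gives $\|a'A\|^2\le Cj^3(d+T)\|a\|^2$.

If the problem is regular and $T>d$, then $\hat\lambda_t\ge N_t$ and (3) give $\|a'A\|^2\ge cC_1T\ln N\,\|P_Ua\|^2$. Since $J^3\le C\ln N$, the last term of (18) is then at most $\|a'A\|/2$, provided $C_1$ is large. In all cases, $\|a'A\|^2\le Cj^3D\|a\|^2$, and so

$$a'M(h)a\le Cj^3\|a\|^2\qquad\text{for all }a\perp V.$$

Take $a=(I-P_V)w_t$. Cauchy–Schwarz gives $\|a\|^4=(a'w_t)^2\le(a'M(h)a)\,q_t(h)$. Thus

$$\|(I-P_V)w_t\|^2\le Cj^3q_t(h)=Cj^3D\tau_t(\hat\lambda)/\hat\lambda_t .$$

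**The update.** The third copy is independent of $V$, and $\dim V\le k$. By (12) and (16), $\|P_V\xi_t^{(3)}\|^2\le Cj^3\kappa/\hat\lambda_t$. Hence the squared distance from $P_Vg_t^{(3)}$ to $\gamma_t^{(3)}\alpha_tw_t$ is bounded by the right side of (9). As $\gamma_t^{(3)}\alpha_t\ge c$, normalization costs only a constant factor. ∎

### D. Proof of Theorem 1

The conclusions of Theorem 4 hold in all rounds, except with probability $\frac12T\sum_{j\ge1}e^{-j\kappa}\le\delta$.

Suppose that the vectors entering round $j$ satisfy $\|u_t-w_t\|\le a_jr_t$ for all $t$, with $a_j\ge1$. Since $r_t\ge1/N$, we may take $a_J=2N$. By (8), $h\le Cj^3a_jr$. Then (9), (13) and (14) give

$$\|u_t^+-w_t\|^2\le Cj^3\big(\kappa h_t/N_t+q_t(h)\big)\le Cj^6a_j\,r_t\rho_t. \tag{19}$$

As $\rho_t\le r_t$, we may take $a_{j-1}=Cj^3\sqrt{a_j}$. Consequently,

$$\ln a_1=2^{1-J}\ln(2N)+\sum_{j=2}^J2^{2-j}\ln(Cj^3)\le C .$$

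For $j=1$, (19) is the claimed distance bound $\|\hat w_t-w_t\|^2\le Cr_t\rho_t$.

If $\beta_t\le\rho_t$, this distance is at most $C\rho_t$. Otherwise its square is at most $C\beta_t\rho_t$. In both cases (10) gives $\mathcal E_t(\hat w_t)\le C\rho_t$. ∎

### E. Proof of Theorem 3

We reveal some margins exactly, which makes the posterior smooth on a random affine subspace. We bound the error in terms of that subspace, and then show that the subspace retains much of every task's uncertainty.

#### E.1 Revealing margins

Put $K_s=B_s'B_s$ and $\omega_s=\max\{\sigma_s,b_s\}$. Call task $s$ *sharp* if $\sigma_s<b_s$, and *smooth* otherwise. For an example $i$ of task $s$, let $a_i=B_s'x_i\sim\mathcal N(0,K_s)$. Since $B_s'w_s=0$, this vector is independent of $w_s'x_i\sim\mathcal N(0,1)$.

For each example of a sharp task, give the estimator $\nu_i$, and define

$$m_i=w_s'x_i+\sigma_s\nu_i+a_i'z,\qquad \psi_s(m)=\sin^2\Big(\frac\pi2\min\{1,|m|/b_s\}\Big).$$

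Independently, with probability $1-\psi_s(m_i)$, also reveal $m_i$. It suffices to prove the bound with this additional information.

Let $\mathcal R$ be the set of examples whose margins are revealed. Let $\Pi$ project onto the orthogonal complement of $\{a_i:i\in\mathcal R\}$. The density of $w_s'x_i$ is below $1/2$, so

$$\mathbb P(i\in\mathcal R\mid z,a_i)\le\mathbb P(|m_i|<b_s\mid z,a_i)\le b_s\le1/2. \tag{20}$$

Given all observations, $z$ lies in an affine subspace parallel to the range of $\Pi$. Its density there is

$$p(z)\propto e^{-\|z\|^2/2}\prod_{i\notin\mathcal R}f_i(a_i'z).$$

For sharp tasks, $f_i=\psi_s(m_i)\mathbf 1\{y_im_i>0\}$. For smooth tasks, $f_i=\Phi(y_i(w_s'x_i+a_i'z)/\sigma_s)$. The factors of the revealed examples are constant on the subspace.

#### E.2 An information inequality on the subspace

Each $f_i$ is bounded and has a bounded Lipschitz derivative. We may therefore integrate $p$ by parts twice. Let $S=-\nabla\ln p$, with the gradient taken within the subspace, and let $\gamma_i\ge0$ be the second derivative of $-\ln f_i$ at $a_i'z$. Conditionally on the observations,

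$$\mathbb ES=0,\qquad \mathbb E[zS']=\Pi,\qquad \mathbb E[SS']=\Pi+\sum_{i\notin\mathcal R}\mathbb E[\gamma_i]\,\Pi a_ia_i'\Pi .$$

Fix $t$, and put $\Theta=\mathbb E\operatorname{tr}(K_t\Pi)$. Taking full expectations,

$$\Theta=\mathbb E\big[(B_tz-\hat v)'B_tS\big],\qquad \mathbb E\|B_tS\|^2=\Theta+\sum_i\mathbb E\big[\mathbf 1\{i\notin\mathcal R\}\,\gamma_i\|B_t\Pi a_i\|^2\big]. \tag{21}$$

We claim that every example $i$ of task $s$ satisfies

$$\mathbb E[\mathbf 1\{i\notin\mathcal R\}\gamma_i\mid z,a_i]\le C/\omega_s. \tag{22}$$

For a sharp task, $\psi_s(m_i)\gamma_i=\frac{\pi^2}{2b_s^2}\mathbf 1\{|m_i|<b_s\}$ almost surely, so (22) follows from (20). For a smooth task, averaging $\gamma_i$ over the label gives $\sigma_s^{-2}\iota((w_s'x_i+a_i'z)/\sigma_s)$. Here $\iota=\varphi^2/(\Phi(1-\Phi))$, with $\varphi$ the normal density. This function is integrable, so averaging over $w_s'x_i$ gives (22).

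Let $\Pi_{-i}$ be defined like $\Pi$, but without example $i$. Given $z$, it is independent of that example. It equals $\Pi$ whenever $i\notin\mathcal R$, which has conditional probability at least $1/2$. The $i$-th summand in (21) is therefore at most

$$\frac C{\omega_s}\mathbb E\operatorname{tr}(B_t\Pi_{-i}K_s\Pi_{-i}B_t')\le\frac{2C}{\omega_s}\mathbb E\operatorname{tr}(B_t\Pi K_s\Pi B_t').$$

Summing and using (6), we get $\mathbb E\|B_tS\|^2\le(1+2Cc_3)\Theta\le2\Theta$ for small $c_3$. Cauchy–Schwarz in (21) now gives

$$\mathbb E\|\hat v-B_tz\|^2\ge\Theta/2 .$$

It remains to prove that $\Theta\ge b_t^2/4$.

#### E.3 The uncertainty that remains

We need one Gaussian estimate. If $g\sim\mathcal N(0,\Gamma)$ and $\operatorname{tr}\Gamma>2\|\Gamma\|$, then

$$\mathbb E\frac{gg'}{\|g\|^2}\preceq\frac{\Gamma}{\operatorname{tr}\Gamma-2\|\Gamma\|}. \tag{23}$$

To see this, diagonalize $\Gamma$, with eigenvalues $\mu_l$ and $\mu=\max_l\mu_l$. The left side is diagonal, and its $j$-th entry is

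$$\int_0^\infty\mathbb E\big[g_j^2e^{-x\|g\|^2}\big]dx\le\mu_j\int_0^\infty\prod_l(1+2x\mu_l)^{-1/2}dx .$$

By concavity, $\ln(1+2x\mu_l)\ge(\mu_l/\mu)\ln(1+2x\mu)$. The product is thus at most $(1+2x\mu)^{-\operatorname{tr}\Gamma/(2\mu)}$, and integration gives (23).

Condition on $z$. By (20), each example of a sharp task $s$ independently contributes a revealed vector, with sub-probability law at most $b_s\mathcal N(0,K_s)$. Since $1-e^{-2b_s}\ge b_s$, this contribution can be obtained by thinning the first point of a Poisson process of intensity $2b_s\mathcal N(0,K_s)$. So we may assume that all revealed vectors belong to a Poisson process of intensity

$$\sum_{s\text{ sharp}}2N_sb_s\,\mathcal N(0,K_s).$$

Give its points independent uniform arrival times in $[0,1]$. Let $\Pi_\theta$ project onto the orthogonal complement of the points that have arrived by time $\theta$. Then $\Pi\succeq\Pi_1$.

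For every task $t$, define $X_t(\theta)=1-\operatorname{tr}(K_t\Pi_\theta)/b_t^2$, which starts at $0$. Stop when some $X_t$ first exceeds $1/2$. Put $L=12\ln(2T)\ge8$.

Let $\bar\Pi$ be the current projector. A new point $a$ from task $s$ increases $X_t$ by

$$\frac{g'K_tg}{b_t^2\|g\|^2}\in[0,1/L],\qquad g=\bar\Pi a\sim\mathcal N(0,\bar\Pi K_s\bar\Pi).$$

Before stopping, this covariance has trace at least $b_s^2/2$ and norm at most $b_s^2/8$. By (23) and (6), the drift of $X_t$ is at most

$$\sum_{s\text{ sharp}}2N_sb_s\,\frac{4\operatorname{tr}(K_t\bar\Pi K_s\bar\Pi)}{b_s^2b_t^2}\le8c_3 .$$

Since $e^x-1\le2x$ on $[0,1]$, the stopped process $\exp\{LX_t(\theta)-16c_3L\theta\}$ is a supermartingale. For $c_3\le1/64$, Markov's inequality and a union bound show that stopping occurs with probability at most $Te^{-L/4}\le1/2$. If it does not occur, then $\operatorname{tr}(K_t\Pi)\ge b_t^2/2$. Hence $\Theta\ge b_t^2/4$. ∎

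### F. Proof of Theorem 2

Here $D=d$ and $\kappa=k$. Write $\lambda=\lambda^*$, $M=M(r)$ and $q_t=q_t(r)$. Since $q_t\le1$ and $k\le N_t$, we have $r_t^2\le\frac54r_t+1$, so $r_t\le2$. Let $\epsilon>0$ be a small absolute constant.

#### F.1 The prior

We move each task within $U$ and also tilt $U$. The two motions use different halves of $U$, which keeps the perturbation linear and the rank at most $k$.

The vectors $v_t=M^{-1/2}w_t$ lie in $U$ and satisfy

$$\|v_t\|^2=q_t,\qquad \sum_t\lambda_tv_tv_t'=d(I-M^{-1})\preceq dI. \tag{24}$$

A uniformly random projector of rank $\lfloor k/2\rfloor$ in $U$ retains at least a quarter of the squared norm of a fixed vector, except with probability $2e^{-ck}$ [27, Section 5.3]. For large $C_2$, we can therefore fix such a projector $P$ with $\|Pv_t\|^2\ge q_t/4$ for all $t$. Define

$$U_t=\{a\in U:\ PM^{-1/2}a=0,\ a\perp w_t\}.$$

Its dimension $k_t$ lies between $k/4$ and $k$.

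Let $z=(z_1,\dots,z_T,H)$ have independent standard Gaussian entries, where $z_t\in\mathbb R^d$ and $H\in\mathbb R^{d\times d}$. Set

$$R=\frac{\epsilon}{\sqrt d}P_{U^\perp}HPM^{-1/2},\qquad \zeta_t=\frac{\epsilon}{\sqrt{\lambda_t}}P_{U_t}z_t,\qquad B_tz=\zeta_t+Rw_t .$$

Then $B_t'w_t=0$. Because $R\zeta_t=0$, the vectors

$$\bar w_t=w_t+B_tz=(I+R)(w_t+\zeta_t)$$

lie in the $k$-dimensional space $(I+R)U$. The perturbed problem is $\tilde w_t=\bar w_t/\|\bar w_t\|$ and $\tilde\sigma_t=\sigma_t/\|\bar w_t\|$. Its data are exactly those of Theorem 3.

We check the hypotheses of that theorem. First,

$$B_tB_t'=\epsilon^2\Big(\frac{r_t}{N_t}P_{U_t}+\frac{\|Pv_t\|^2}{d}P_{U^\perp}\Big).$$

Using (14), $k_t\ge k/4$ and $d-k\ge d/2\ge k$, we get

$$\epsilon^2r_t\rho_t/8\le b_t^2\le\epsilon^2r_t\rho_t,\qquad b_t^2/\|B_t\|^2\ge k/4. \tag{25}$$

In particular, $b_t\le\epsilon r_t\le2\epsilon$.

Next, (24) gives $\sum_t\lambda_t\|B_tz\|^2\le\epsilon^2\|z\|^2$ for every $z$. Also $\max\{\sigma_t,b_t\}\ge\epsilon r_t/4$. Indeed, either $\beta_t\ge r_t/2$, in which case $\sigma_t\ge r_t$, or $\rho_t\ge r_t/2$, in which case (25) applies. Therefore

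$$\sum_t\frac{N_t}{\max\{\sigma_t,b_t\}}B_t'B_t\preceq\frac4\epsilon\sum_t\lambda_tB_t'B_t\preceq4\epsilon I .$$

So Theorem 3 applies when $\epsilon$ is small and $C_2$ is large.

Let $Z=[P_{U_t}z_t]$. Let $\mathcal G$ be the event that

$$\|B_tz\|\le2b_t\ \text{ for all }t,\qquad \|H\|\le3\sqrt d,\qquad \|Z\|\le C\sqrt T .$$

Gaussian concentration, (25) and (12) give $\mathbb P(\mathcal G^c)\le(T+2)e^{-k/8}$. This is as small as we wish for large $C_2$. The prior is the law of the perturbed problem conditioned on $\mathcal G$.

#### F.2 Proof of (a)

On $\mathcal G$ we have $1\le\|\bar w_t\|\le3/2$. This and (25) give the claims about $\tilde w_t$ and $\tilde\sigma_t$. In particular, $\tilde\beta_t\asymp\beta_t$.

Regularity needs proof only if $T>d$. The matrix $P_U[\sqrt{N_t}\,\bar w_t]$ differs from $[\sqrt{N_t}\,w_t]$ by $\epsilon Z\operatorname{diag}(\sqrt{r_t})$, whose norm is at most $C\epsilon\sqrt T$. This lowers the $k$-th singular value by at most a quarter. Normalization divides it by at most $3/2$. At least half of it remains, which proves (3).

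For the profile, (24) and the definition of $\mathcal G$ give, for every $a$,

$$\frac1d\sum_t\lambda_t(a'B_tz)^2\le C\epsilon^2\Big(\|a\|^2+\frac Td\|P_Ua\|^2\Big)\le C\epsilon^2a'Ma .$$

The last step uses (3) and $\lambda_t\ge N_t/2$. By the triangle inequality, and since $\|\bar w_t\|\asymp1$, the perturbed matrix satisfies $cM\preceq\tilde M(r)\preceq CM$.

By (14), the vector $(\sqrt{kr_t/N_t},\,M^{-1/2}w_t)$ has norm $\sqrt{r_t\rho_t}$. Replacing $w_t$ by $\bar w_t$ moves it by at most $2\epsilon\sqrt{r_t\rho_t}$. It follows that

$$kr_t/N_t+\tilde q_t(r)\asymp r_t\rho_t. \tag{26}$$

Thus $\tilde F(r)\asymp r$. Since $\tilde F$ contracts by $1/2$, its fixed point satisfies $\tilde r\asymp r$. Finally, (13), (14) and (26) give $\tilde r_t\tilde\rho_t\asymp r_t\rho_t$, so $\tilde\rho_t\asymp\rho_t$.

#### F.3 Proof of (b)

Let $f$ be the learner's classifier for task $t$. For $v\perp w_t$ with $\|v\|\le2b_t$, let $\mathcal E^v(f)$ be its excess risk when $w_t+v$ replaces $w_t$ in (2). Let $\hat v$ minimize $\mathcal E^v(f)$ over this compact set.

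On $\mathcal G$, the true $v=B_tz$ belongs to the set. The angle between $w_t+v$ and $w_t+\hat v$ is then $\asymp\|v-\hat v\|$. Both this angle and $\sigma_t$ are at most $Cr_t$. By (11),

$$2\mathcal E^v(f)\ge\mathcal E^v(f)+\mathcal E^{\hat v}(f)\ge c\|v-\hat v\|^2/r_t. \tag{27}$$

Under the unconditioned Gaussian law, Theorem 3 gives $\mathbb E\|v-\hat v\|^2\ge b_t^2/8$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $Cb_t^2\,\mathbb P(\mathcal G^c)^{1/2}\le b_t^2/16$. On $\mathcal G$, the squared distance is at most $16b_t^2$. Hence

$$\mathbb P\big(\|v-\hat v\|^2\ge b_t^2/32\ \big|\ \mathcal G\big)\ge1/512 .$$

On this event, (25) and (27) give excess risk at least $c\epsilon^2\rho_t$. ∎

### G. Proof of Theorem 5

**Conic weights.** The problem is regular, since $T\le d$. Take $h_1=d/(N\sqrt T)$ and $h_t=d/(NT)$ for $t\ge2$. Then $\kappa/N\le h_t$ for all $t$, and

$$M(h)\succeq\frac{N^2T(T-1)}{d^2}\Big[\Big(1-\frac1T\Big)v_1v_1'+\frac1Tv_2v_2'\Big].$$

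This gives $q_t(h)\le3h_t^2$ for all $t$, so $F(h)\le2h$. By (15), $\rho=r\le4h$. Theorem 1 now gives the first row of the table.

**Equal weights: one round.** The proofs of (8) and (16) do not involve Step 3, so they remain valid. Thus $G_i=A_i+\Xi_i$, where $A_i=[c_t^{(i)}w_t]$ with $c_t^{(i)}\asymp1$. By (12),

$$\|\Xi_i\|\le\sqrt{CJ^3d/N}\le\eta,\qquad i=1,2,$$

where $\eta$ is as small as we wish for large $C_4$.

Consider the component of $g_1^{(2)}$ orthogonal to $U$, to $u_1$, and to the other columns of $G_2$. Write it as $\gamma a$, with $\gamma\ge0$ and $\|a\|=1$. Then $a'G_2=\gamma(1,0,\dots,0)$.

Inputs orthogonal to $u_1$ and $w_1$ affect neither the labels nor the rejection step of task 1. Hence, conditionally, $\gamma^2$ is distributed as $(h_1^2/m)\chi_p^2$, with $p\ge d-T-2\ge d/2$. We use $m\le2Nh_1$ and the Chernoff bound $\mathbb P(\chi^2_p\le xp)\le(ex)^{p/2}$, with $x=e^{-j-1}$. Except with probability $e^{-j\kappa}$,

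$$c\,e^{-j/2}\sqrt{dh_1/N}\le\gamma\le\eta. \tag{28}$$

Define a linear map $L:\mathbb R^d\to\mathbb R^2$ that vanishes on $U^\perp$ and satisfies $Lw^+=(1,0)'/\sqrt T$ and $Lw^-=(0,1)'/\sqrt T$. Then $\|L\|\le1$ and $Lw_1=f/2$, where $f=(1,-1)'$. We claim that

$$\operatorname{dist}(w_t,V)\ge c\gamma\|Lw_t\|\qquad\text{for all }t. \tag{29}$$

Let $Y=(LA_1)'$ and $S=LA_2Y$. Both $Y'Y$ and $S$ have the form $\operatorname{diag}(p_+,p_-)+\mu ff'$, with $p_+,p_-,\mu\asymp1$. As in (17), $\|(I-Q)Y\|\le2\eta$. So $QY$ has rank $2$, and every $u\in V$ equals $G_2QYx$ for some $x\in\mathbb R^2$. For such $u$,

$$Lu=Sx+O(\eta\|x\|),\qquad a'u=\gamma\big(c_1^{(1)}f'x/2+O(\eta\|x\|)\big).$$

If $\|u-w_t\|>\eta\|Lw_t\|$, the required bound follows from $\gamma\le\eta$. Otherwise $x=S^{-1}Lw_t+O(\eta\|Lw_t\|)$. The identity

$$S^{-1}f=\frac{(1/p_+,\,-1/p_-)'}{1+\mu/p_++\mu/p_-}$$

shows that $|f'S^{-1}Lw_t|\ge c\|Lw_t\|$ for each of the three kinds of task. For small $\eta$, it follows that $\|u-w_t\|\ge|a'u|\ge c\gamma\|Lw_t\|$. This proves (29).

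**Equal weights: all rounds.** The events above hold in all rounds with probability at least $1-2\delta$. Let $x_j$ be the value of $Nh_1/d$ in round $j$. Initially $x_J\ge1/d\ge1/N$. Since $u_1^+\in V$, (8), (28) and (29) give

$$x_{j-1}\ge c\,e^{-j/2}\sqrt{x_j}.$$

Taking logarithms as in Section D, we get $x_1\ge c$. In the last round, (28) therefore gives $\gamma\ge cd/N$. Finally, $\|Lw_1\|=1/\sqrt2$ and $\|Lw_t\|=1/\sqrt T$ for $t\ge2$. The second row of the table follows from (29) and (10). ∎
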